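# Exact Optimization over the Efficient Set in the Linear Dependence Case: Hardness for Three Random Criteria, and the Threshold for Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing a linear combination of the criteria over the efficient set of a multiple objective linear program reduces to linear programming when no coefficient of the combination is negative. We show that otherwise, for any fixed number $k\ge 3$ of criteria, the polytope alone can make the problem hard. From a Boolean formula we build a random polytope without seeing the criteria or the combination. If the leading $k\times k$ block of the criterion matrix is nonsingular and its other entries are at most exponentially large, then with probability tending to one every optimal extreme point reveals a satisfying assignment, when one exists. Hence, unless NP = RP, no polynomial-time algorithm solves the problem exactly on every polytope for even one percent of Gaussian criterion matrices. The constraints are not perturbed in this result. We also show that a locally optimal extreme point can be found in polynomial time for three criteria, and that finding one is NP-hard in the worst case for four or more.

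**Key words.** Efficient set, nadir point, smoothed complexity, random criteria, local optimum, bisection.

## 1. Introduction

Fix an integer $k\ge2$. Let $C$ be a $k\times n$ matrix with rows $c_1^T,\dots,c_k^T$, and let $X\subseteq R^n$ be a nonempty polytope described by rational linear inequalities. The associated *multiple objective linear program* is

$$\text{VMAX: } Cx,\quad\text{subject to } x\in X.$$

DEFINITION 1.1. A point $x^0\in X$ is *efficient* if no $x\in X$ has $Cx\ge Cx^0$ and $Cx\ne Cx^0$. The set of efficient points is written $X_E$.

A point is efficient exactly when it maximizes $\langle\mu,Cx\rangle$ over $X$ for some $\mu>0$ [15], [18]. Applied to a relative interior point, this also characterizes the faces contained in $X_E$.

Our subject is the problem (PD) of Benson [4],

$$\theta=\max\langle d,x\rangle,\quad\text{subject to } x\in X_E,\qquad\text{where } d^T=w^TC,\ w\in R^k.$$

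It always has an optimal extreme point. Let $e_i$ be the $i$th unit vector and $e$ the vector of ones. For $w=-e_i$, problem (PD) asks for the least efficient value of the $i$th criterion, a coordinate of the *nadir point* [9], [10]. For $w\ge0$ it is solved by maximizing $\langle d,x\rangle$ over $X$ and breaking ties with $\langle e,Cx\rangle$. For general $w$, the algorithm of [4] combines bisection, convex maximization and a search for local optima.

Optimization over the efficient set is NP-hard in the worst case [12]. So are several related problems whose nonconvexity has fixed dimension, such as linear multiplicative programming (Matsui [13]) and bilevel linear programming with one upper-level variable (Sugishita and Carvalho [19]). One therefore expects problem (PD) to have hard instances with few criteria. However, such reductions choose the objective functions together with the polytope. They leave open whether the difficulty disappears for typical or slightly noisy criteria, in the spirit of smoothed analysis [17].

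There are reasons to hope that it does. For subsets of $\{0,1\}^n$ and fixed $k$, random noise in the criteria makes the expected number of efficient points polynomial [8], [14], [16]. Low-rank quasiconcave minimization over integral polytopes with polynomially bounded coordinates becomes tractable after a random rotation of the objective [11]. We show that nothing similar holds for problem (PD) on general polytopes unless NP = RP.

DEFINITION 1.2. A pair $(T,w)$ is *admissible* if $T$ is a nonsingular $k\times k$ matrix and $w\in R^k$ has a negative entry.

Write $C=[T\mid C']$. The results are as follows.

(a) For $k\ge3$ there is a randomized reduction from satisfiability that constructs $X$ alone. It succeeds with probability tending to one for *every* admissible pair, uniformly on compact sets of such pairs, and for all $C'$ with entries of absolute value at most $2^n$ (Theorem 3.2).

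(b) Consequently, unless NP = RP, no polynomial-time algorithm solves problem (PD) exactly on every polytope with a fixed positive probability when $k\ge3$, $w$ has a negative entry, and the criteria are Gaussian or subject to Gaussian noise (Corollary 3.1).

(c) For $k=3$, a locally optimal solution in the sense of [4] can always be found in polynomial time (Theorem 4.1).

(d) For each $k\ge4$, finding a locally optimal solution is NP-hard in the worst case (Theorem 4.2).

The idea behind (a) is that the objective of problem (PD), viewed as a function of the supporting weight vector, is a *derivative* of a support function. A ridge of width $r$ on a smooth outcome set can therefore raise it by an amount of order $r$. Moving a distance $s$ from a stationary maximum lowers it only by order $s^2$. We hide ridges at satisfying assignments and repeat them so often that one is always worth reaching. A separate random construction ensures that the maximum is stationary along some segment of weights.

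Several tools are borrowed. The folding description of a parabola comes from Ben-Tal and Nemirovski [6], Yarotsky [21], and Beach, Hildebrand and Huchette [3]. Contact with a parabola detects integrality in [13], and the digits of one variable store an assignment in [19]. Hardness under noise of constant size is known for a different problem, bimatrix games [7]. The closest precedent for (c) is the polynomial local algorithm in [19]. Precedents for (d), with no fixed dimension, are [1] and [20].

Section 2 prepares the geometric components, and Section 3 proves (a) and (b). Section 4 treats local optima. Section 5 records the limits of the results.

## 2. Theoretical Background

Let $\tau(s)=2|s|-1$. The *grid of order $N$* consists of the points $-1+j2^{1-N}$, $j=0,\dots,2^N$. Let $p_N$ be the piecewise linear interpolant of $s^2$ on this grid. If $D$ is the distance from $s\in[-1,1]$ to the grid, then

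$$p_N(s)-s^2=D(2^{1-N}-D)\in[\,2^{-N}D,\ 4^{-N}\,].\tag{1}$$

Define a polytope and an affine function by

$$F_N=\{(t_0,\dots,t_N)\in[-1,1]^{N+1}\mid t_i\ge\tau(t_{i-1}),\ i=1,\dots,N\},$$

$$z_N(t)=4^{-N}+\sum_{i=1}^N4^{-i}(2t_i+1).$$

We call $t\in F_N$ a *chain*, with *slacks* $s_i=t_i-\tau(t_{i-1})$. A chain is *tight* if all its slacks vanish. Every $t_0\in[-1,1]$ starts exactly one tight chain.

LEMMA 2.1. *Every chain satisfies $z_N(t)\ge p_N(t_0)+2\cdot4^{-N}\sum_i s_i$, with equality if it is tight.*

*Proof.* For $N=0$ both sides equal 1. Let $N\ge1$ and put $f(s)=(p_{N-1}(s)+2s+1)/4$. The map $\tau$ carries each grid interval of order $N$ affinely onto one of order $N-1$, and $s^2=(\tau(s)+1)^2/4$. Hence $p_N=f\circ\tau$. The smallest slope of $p_{N-1}$ is $-2+2^{2-N}$, so every slope of $f$ is at least $2^{-N}\ge2\cdot4^{-N}$. By induction,

$$z_N(t)=\tfrac14\big(2t_1+1+z_{N-1}(t_1,\dots,t_N)\big)\ge f(t_1)+2\cdot4^{-N}\sum_{i\ge2}s_i\ge p_N(t_0)+2\cdot4^{-N}\sum_{i\ge1}s_i .$$

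Both inequalities are equalities for a tight chain. ■

Let $\Phi$ be a formula in conjunctive normal form with $\nu$ variables, and put $\rho=2^{-\nu}$. Let $B_m$ be the polytope of $m$-tuples of chains $t^1,\dots,t^m\in F_{8\nu}$ with $\sum_i z_{8\nu}(t^i)\le1$. The *position* of a tuple is $y=(t_0^1,\dots,t_0^m)$. With Euclidean norms, (1) and Lemma 2.1 give

$$\{y\mid\|y\|^2\le1-m\rho^{16}\}\subseteq\{\text{positions of }B_m\}\subseteq\{y\mid\|y\|\le1\}.\tag{2}$$

A second polytope $S$ is obtained from $B_k$ by two changes. First, the first chain is replaced by a shorter chain $t\in F_{5\nu+1}$, which contributes $z_{5\nu+1}(t)$ to the sum. Second, the clauses of $\Phi$ are imposed on this chain. For $j=1,\dots,\nu$ and $i=4\nu+j$, give the positive and negative literals of variable $j$ the values

$$t_i+1+2t_{i-1}\qquad\text{and}\qquad t_i+1-2t_{i-1},$$

respectively. These are nonnegative. For each clause, regarded as a set of literals, we require that their values sum to at least $\rho$.

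The *assignment* of a point of $S$ makes variable $j$ true exactly when $t_{4\nu+j-1}\ge0$.

LEMMA 2.2. *Consider a point of $S$ with position $y$, and let $D$ be the distance from $y_1$ to the grid of order $5\nu+1$, whose spacing is $\rho^5$. Then:*

(a) $1-\|y\|^2\ge D\rho^5/2$;

(b) *if the assignment of the point does not satisfy $\Phi$, then $1-\|y\|^2\ge\rho^{11}/2$.*

*Moreover,*

(c) *if $\Phi$ is satisfiable, every point of $[-1,1]$ is within $2\rho^4$ of a point $q^*$ of this grid such that all $y$ with $y_1=q^*$ and $\|y\|^2\le1-k\rho^{16}$ are positions of $S$.*

*Proof.* Part (a) follows from (1) and Lemma 2.1. The false literal of variable $j$ has value $s_{4\nu+j}$. A falsified clause therefore forces $\sum_is_i\ge\rho$, and Lemma 2.1 gives (b).

For (c), fix a satisfying assignment. Put $t_{5\nu}=0$ and $t_{5\nu+1}=-1$. For $i=5\nu,\dots,4\nu+1$, put $t_{i-1}=\pm(1+t_i)/2$, with the sign prescribed by the assignment. Since $1-|t_{i-1}|\ge(1-|t_i|)/2$, each true literal has value $2(1+t_i)\ge\rho$. Thus all clause constraints hold.

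The iterate $\tau^{4\nu}$ maps each grid interval of order $4\nu$, which has length $2\rho^4$, onto $[-1,1]$. Each such interval therefore contains a point $q^*$ whose tight chain ends with the values just chosen. As $\tau^{5\nu+1}(q^*)=-1$, the point $q^*$ is on the grid of order $5\nu+1$, and its chain has $z_{5\nu+1}=(q^*)^2$. Tight chains for the remaining coordinates complete the required point of $S$. ■

We next describe a smooth body. Let $0\le J\le\lceil\sqrt\nu\rceil$, and let $g_1,\dots,g_J\in R^k$ have norm at most 1. Put

$$W_j=(16J^2)^{J+1-j},\qquad A_j=[\,W_jg_j\mid I\,],\qquad h(\lambda)=\|\lambda\|+\sum_{j=1}^J\|A_j^T\lambda\| .$$

Here $A_j$ has size $k\times(k+1)$. The function $h$ is the support function of the sum of the unit ball and $J$ ellipsoids. The maximizer of $\langle\lambda,\cdot\rangle$ over this body is $\nabla h(\lambda)$.

For an admissible pair $(T,w)$, let $\lambda^1,\dots,\lambda^k$ be the rows of $T$ scaled to unit length, and let $\Lambda$ be the closed cone that they generate. Positive scaling of $w$ does not change the optimal solutions, so we always scale it to make $u=T^Tw$ a unit vector. Admissibility gives $u\notin\Lambda$. Define

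$$G(\lambda)=\langle u,\nabla h(\lambda)\rangle,\qquad\Gamma=\max\{G(\lambda)\mid\lambda\in\Lambda,\ \|\lambda\|=1\}.$$

For the rest of Sections 2 and 3, fix $k\ge3$ and a compact set $\Omega$ of admissible pairs. The notation $\tilde O(f)$ means a quantity of norm at most $2^{o(\nu)}f$, uniformly in $\Phi$, in the vectors chosen, and in $(T,w)\in\Omega$. We have $W_j=\tilde O(1)$ and $\|A_j^T\lambda\|\ge\|\lambda\|$. It follows that the first and second derivatives of $G$ on the unit sphere are $\tilde O(1)$.

DEFINITION 2.1. Given $h$, a unit vector $a$, and $\kappa\in(0,1]$, the pair $(T,w)$ is *$\kappa$-regular* if there are orthonormal vectors $\lambda^*,v$ such that $G(\lambda^*)=\Gamma$ and

$$\lambda^*+sv\in\Lambda\ \text{ for }|s|\le\kappa,\qquad|\langle a,v\rangle|\ge\kappa,\qquad\big|\langle a,\,u-\langle u,\lambda^*\rangle\lambda^*\rangle\big|\ge\kappa .$$

The main obstacle to regularity is that $G$ may attain its maximum on an extreme ray of $\Lambda$. The ellipsoids serve to prevent this without knowledge of $\Lambda$ or $u$.

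Let $\hat g_0,\hat g_1,\dots$ be independent and uniform on $[-1/k,1/k]^k$. Divide this cube into $2^{\nu k}$ equal subcubes, and let $g_j$ be the center of the subcube containing $\hat g_j$. The *random choice* of parameters is

$$J=\lceil\sqrt\nu\rceil,\qquad g_1,\dots,g_J,\qquad H=I-2g_0g_0^T/\|g_0\|^2,\qquad a=He_1 .$$

It uses finitely many random bits, and $H$ is rational and orthogonal.

THEOREM 2.1. *There is a sequence $\kappa_\nu=2^{-o(\nu)}$ such that, under the random choice, the probability that $(T,w)$ is $\kappa_\nu$-regular tends to 1 uniformly on $\Omega$.*

*Proof.* *Step 1: a sign pattern.* Let $E_J$ be the following event. For each $i\le k$ there are an index $j\le J$ and a unit vector $\lambda'\in\operatorname{int}\Lambda$ such that

$$\begin{aligned}
\langle\hat g_l,\lambda^i\rangle\langle\hat g_l,\lambda'\rangle&>1/J\qquad(1\le l<j),\\
\langle\hat g_j,u\rangle\langle\hat g_j,\lambda'\rangle&>1/J,\\
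\langle\hat g_j,u\rangle\langle\hat g_j,\lambda^i\rangle&<-1/J .
\end{aligned}\tag{3}$$

These events increase with $J$. We claim that, for fixed $(T,w)$, their union has probability 1.

Fix $i$. If $u$ is not parallel to $\lambda^i$, then since $k\ge3$ we can choose $i'$ so that $\lambda^i,\lambda^{i'},u$ are linearly independent. Otherwise $u=-\lambda^i$, and we take any $i'\ne i$. Put

$$\alpha_j=\langle\hat g_j,\lambda^i\rangle,\quad\beta_j=\langle\hat g_j,\lambda^{i'}\rangle,\quad\gamma_j=\langle\hat g_j,u\rangle,\quad r_j=-\alpha_j/\beta_j .$$

Call $j\ge1$ a *record* if $0<r_j\le1$ and $r_j$ is smaller than every earlier positive $r_l$. Each interval $(0,r)$ has positive probability, so almost surely there are infinitely many records. Call $j$ *good* if $\beta_j\gamma_j>0$.

If $u=-\lambda^i$, every record is good. In the other case $(\alpha_j,\beta_j,\gamma_j)$ has a bounded density $f$ of bounded support, which is bounded below near the origin. Given $r_j=r$, the density of $(\beta_j,\gamma_j)$ is proportional to $|\beta|f(-r\beta,\beta,\gamma)$. The conditional probability of being good is therefore bounded away from zero for $0<r\le1$. Given the whole sequence $(r_j)$, these events are independent. So some record $j$ is good, almost surely.

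For such a $j$, take $\lambda'=\lambda^i+r\lambda^{i'}$ with $r$ slightly larger than $r_j$. All products in (3) then have the required strict signs. These signs survive a small move into the interior of $\Lambda$ and normalization. This proves the claim.

The conditions (3) are open in $(T,w)$, as is seen by writing $\lambda'=T^T\mu/\|T^T\mu\|$ with $\mu>0$ fixed. By Fatou's lemma, $\Pr(E_J)$ is lower semicontinuous in $(T,w)$. For each $\varepsilon>0$, the increasing open sets $\{\Pr(E_J)>1-\varepsilon\}$ cover $\Omega$. Hence $\Pr(E_J)\to1$ uniformly on $\Omega$.

For large $\nu$, the event $E_J$ implies (3) for the rounded vectors $g_j$, with $1/(2J)$ in place of $1/J$. Assume from now on that this rounded form holds.

*Step 2: no extreme ray is optimal.* For a unit vector $\lambda$, let $h_l=\|A_l^T\lambda\|\ge1$ and $c=W_l\langle g_l,\lambda\rangle/h_l$. The contribution of the $l$th ellipsoid to $G(\lambda)$ is

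$$G_l(\lambda)=W_l\,c\,\langle g_l,u\rangle+\langle u,\lambda\rangle/h_l .$$

Always $|G_l|\le W_l+1$. If $|\langle g_l,\lambda\rangle|\ge1/(2J)$, then $1-|c|\le h_l^{-2}\le4J^2/W_l^2\le1/W_l$, and so

$$\big|G_l(\lambda)-W_l\langle g_l,u\rangle\operatorname{sign}\langle g_l,\lambda\rangle\big|\le2 .$$

Each factor in (3) has absolute value at most 1, and hence at least $1/(2J)$. In passing from $\lambda^i$ to $\lambda'$, each term with $l<j$ therefore changes by at most 4, and term $j$ rises by at least $W_j/J-4$. Using $\sum_{l>j}W_l\le W_j/(8J^2)$ and $W_j\ge16J^2$, we obtain

$$\Gamma-G(\lambda^i)\ge G(\lambda')-G(\lambda^i)\ge\frac{W_j}{J}-\frac{W_j}{4J^2}-6J\ge1\qquad(i=1,\dots,k).\tag{4}$$

*Step 3: regularity.* Choose a unit maximizer $\lambda^*\in\Lambda$ as a function of $g_1,\dots,g_J$. The point $\nabla h(-u)$ minimizes $\langle u,\cdot\rangle$ over the body, so $G(-u)\le G(\lambda^1)\le\Gamma-1$. By (4) and the bound on the derivative of $G$, the distance from $\lambda^*$ to each of $\lambda^1,\dots,\lambda^k,-u$ is at least $2^{-o(\nu)}$. The vectors $-\lambda^1,\dots,-\lambda^k,u$ lie outside $\Lambda$, at distances bounded below on $\Omega$.

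For any unit vector $p$,

$$\|p-\langle p,\lambda^*\rangle\lambda^*\|=\tfrac12\|p-\lambda^*\|\,\|p+\lambda^*\| .$$

Thus the components of $u$ and of each $\lambda^i$ orthogonal to $\lambda^*$ have length at least $2^{-o(\nu)}$.

Write $\lambda^*=\sum_i\mu_i\lambda^i$ with $\mu\ge0$, and choose $i$ with $\mu_i\ge1/k$. Write the component of $\lambda^i$ orthogonal to $\lambda^*$ as $rv$, with $r>0$ and $\|v\|=1$. Then

$$\lambda^*+sv=\big(1-\tfrac sr\langle\lambda^i,\lambda^*\rangle\big)\lambda^*+\tfrac sr\lambda^i\in\Lambda\qquad\text{for }|s|\le r/(2k).$$

The vector $a$ is independent of $\lambda^*$ and $v$. It remains only to show that $\Pr(|\langle a,p\rangle|\le1/\nu)\to0$ uniformly over unit vectors $p$.

Let $\hat a$ be defined like $a$, but from $\hat g_0$. The equation $\langle\hat a,p\rangle=0$ says that the quadratic form $\langle p,e_1\rangle\|g\|^2-2\langle g,e_1\rangle\langle g,p\rangle$ vanishes at $g=\hat g_0$. This form is not identically zero, so the event has probability zero. The function $p\mapsto\Pr(|\langle\hat a,p\rangle|\le t)$ is upper semicontinuous, and the compactness argument of Step 1 shows that it tends to zero uniformly as $t\downarrow0$. Finally, $\|a-\hat a\|\to0$ in probability. ■

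## 3. A Reduction That Does Not See the Criteria

For a polytope described by $Mp\le m$, the notation $p\in\zeta P$ stands for the linear constraints $Mp\le\zeta m$.

**Construction of $X$**

*Step 1.* Choose $J$, $g_1,\dots,g_J$ and a rational orthogonal matrix $H$, and set $a=He_1$. Unless stated otherwise, use the random choice.

*Step 2.* Form the disjunctive polytope [2]

$$U=\{(p,p',\zeta)\mid p\in(1-\zeta)B_k,\ p'\in\zeta S,\ 0\le\zeta\le1\},$$

and put $Z=U\times(B_{k+1})^J$. For $z\in Z$, let $y,y',y^1,\dots,y^J$ be the positions of $p$, $p'$ and the remaining factors. Define the linear map

$$\omega(z)=H\big(y+(1+\rho^{13})y'\big)+\sum_{j=1}^JA_jy^j .$$

*Step 3.* Let $n$ be $k$ plus the number of coordinates of $Z$, and output

$$X=\{(\omega(z),\,2^{-3n}z)\mid z\in Z\}\subseteq R^n .$$

The construction takes polynomial time. The number $n\ge16\nu$ depends only on $k$ and $\nu$. Every extreme point of $U$ has $\zeta\in\{0,1\}$, since a point with $0<\zeta<1$ is a convex combination of $(p/(1-\zeta),0,0)$ and $(0,p'/\zeta,1)$. The *assignment* of a point of $X$ is read from the signs in $p'$, as in Section 2.

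Call $C$ an *extension* of $T$ if $C=[T\mid C']$ and all entries of $C'$ have absolute value at most $2^n$.

THEOREM 3.1. *Let $\kappa=\kappa_\nu=2^{-o(\nu)}$. For all sufficiently large $\nu$, the following hold for every $\Phi$, every choice in Step 1, every $(T,w)\in\Omega$ with $w$ scaled as in Section 2, and every extension $C$ of $T$.*

(a) *An efficient extreme point $x$ whose assignment does not satisfy $\Phi$ has $\langle d,x\rangle<\Gamma+\rho^{15/2}$.*

(b) *If $\Phi$ is satisfiable and $(T,w)$ is $\kappa$-regular, then $\theta>\Gamma+\rho^{15/2}$.*

*Proof.* Write $Cx=T(\omega+\xi)$, where $\xi=2^{-3n}T^{-1}C'z$. All coordinates of $z$ lie in $[-1,1]$, so $\xi=\tilde O(\rho^{16})$. The efficient points are the maximizers of $\langle\lambda,\omega+\xi\rangle$ for unit vectors $\lambda\in\operatorname{int}\Lambda$, and $\langle d,x\rangle=\langle u,\omega+\xi\rangle$.

Let $y^0=H(y+(1+\rho^{13})y')$ be the contribution of $U$ to $\omega$. Say that $x$ is *nearly optimal* for a unit vector $\lambda$ if it maximizes $\langle\lambda,\omega\rangle$ to within $\tilde O(\rho^{16})$. Since $Z$ is a product, each factor is then optimal to the same accuracy. We shall use the inequality

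$$\|y-p\|^2\le2(1-\langle p,y\rangle)\qquad\text{for }\|y\|\le1=\|p\| .\tag{5}$$

By (2) and (5), a nearly optimal point has $y^j=A_j^T\lambda/\|A_j^T\lambda\|+\tilde O(\rho^8)$ for $j\ge1$. Therefore

$$\langle d,x\rangle=G(\lambda)+\langle u,y^0-\lambda\rangle+\tilde O(\rho^8).\tag{6}$$

For (a), note that $x$ is nearly optimal for some unit $\lambda\in\Lambda$. If $\zeta=0$, then $\|y^0\|\le1$ by (2). If $\zeta=1$, Lemma 2.2(b) gives

$$\|y^0\|^2\le(1+\rho^{13})^2(1-\rho^{11}/2)\le1 .$$

Near optimality and (2) give $\langle\lambda,y^0\rangle\ge1-\tilde O(\rho^{16})$. So $y^0-\lambda=\tilde O(\rho^8)$ by (5). Now (6) yields $\langle d,x\rangle\le\Gamma+\tilde O(\rho^8)$, which proves (a).

For (b), take $\lambda^*$ and $v$ from Definition 2.1. Let $\epsilon=\pm1$ be the sign of $\langle a,u\rangle-\langle a,\lambda^*\rangle\langle u,\lambda^*\rangle$. Take $q^*$ from Lemma 2.2(c) within $2\rho^4$ of $\langle a,\lambda^*\rangle$.

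Consider the arc $\lambda(s)=(\lambda^*+sv)/\sqrt{1+s^2}$. The function $\langle a,\lambda(s)\rangle$ has bounded second derivative, and its derivative at $0$ has absolute value at least $\kappa$. Hence there is $s=\tilde O(\rho^4)$ for which $\lambda=\lambda(s)$ lies in $\Lambda$ and satisfies

$$q:=\langle a,\lambda\rangle=q^*-\epsilon\rho^7 .$$

The function $G(\lambda(\cdot))$ has an interior maximum at $0$ on $[-\kappa,\kappa]$. Taylor's theorem gives

$$G(\lambda)\ge\Gamma-\tilde O(\rho^8).\tag{7}$$

Since $|\langle a,v\rangle|\ge\kappa$, we have $1-\langle a,\lambda^*\rangle^2\ge\kappa^2$. Thus $1-t^2\ge\kappa^2/2$ for $t$ between $q$ and $q^*$. Write $\lambda=qa+\sqrt{1-q^2}\,b$ with $b$ a unit vector orthogonal to $a$, and put

$$y^*=q^*a+\sqrt{1-(q^*)^2}\,b .$$

Another Taylor expansion gives

$$y^*-\lambda=\epsilon\rho^7\,\frac{a-q\lambda}{1-q^2}+\tilde O(\rho^{14}).$$

The number $\langle u,a-q\lambda\rangle$ differs by $\tilde O(\rho^4)$ from the number whose sign is $\epsilon$, and the latter has absolute value at least $\kappa$. Consequently

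$$\langle u,y^*-\lambda\rangle\ge\kappa\rho^7/3,\qquad y^*-\lambda=\tilde O(\rho^7),\qquad1-\langle\lambda,y^*\rangle=\tilde O(\rho^{14}).\tag{8}$$

Choose a weight in $\operatorname{int}\Lambda$ within $\rho^{16}$ of $\lambda$, and let $x$ be an extreme point of $X$ maximizing its inner product with $\omega+\xi$. Then $x$ is efficient and nearly optimal for $\lambda$. We show that its $y^0$ is within $\tilde O(\rho^8)$ of $y^*$.

Shrink the $b$-component of $y^*$ by a factor $1-\tilde O(\rho^{16})$. By Lemma 2.2(c), this produces $H$ times a position of $S$. Hence the maximum of $\langle\lambda,y^0\rangle$ over $U$ is at least

$$(1+\rho^{13})\langle\lambda,y^*\rangle-\tilde O(\rho^{16})\ge1+\rho^{13}/2 .$$

Points with $\zeta=0$ reach at most 1, so $x$ has $\zeta=1$. Write $y^0=(1+\rho^{13})\bar y$, where $\bar y=Hy'$. Then $\|\bar y\|\le1$ and

$$\langle\lambda,y^*-\bar y\rangle\le\tilde O(\rho^{16}).\tag{9}$$

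By (5), (8) and (9), $\bar y-y^*=\tilde O(\rho^7)$. Thus $D=|\langle a,\bar y\rangle-q^*|$ is less than $\rho^5/2$, and so it is the distance from $y'_1=\langle a,\bar y\rangle$ to the grid in Lemma 2.2.

We may write $\lambda=\alpha y^*+\beta a$, where

$$\alpha=\sqrt{\frac{1-q^2}{1-(q^*)^2}}=1+\tilde O(\rho^7),\qquad\beta=q-\alpha q^*=\tilde O(\rho^7).$$

Lemma 2.2(a) now gives

$$\begin{aligned}
\langle\lambda,y^*-\bar y\rangle&\ge\frac\alpha2\big(\|y^*-\bar y\|^2+1-\|\bar y\|^2\big)-|\beta|D\\
&\ge\frac\alpha2\|y^*-\bar y\|^2+D\Big(\frac{\alpha\rho^5}4-|\beta|\Big)\ \ge\ \frac\alpha2\|y^*-\bar y\|^2 .
\end{aligned}$$

With (9), this shows that $y^0=y^*+\tilde O(\rho^8)$. Combining (6), (7) and (8),

$$\theta\ge\langle d,x\rangle\ge\Gamma+\kappa\rho^7/3-\tilde O(\rho^8)>\Gamma+\rho^{15/2}.\qquad■$$

The main result follows. The construction to which it refers does not depend on $\Omega$.

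THEOREM 3.2. *Let $k\ge3$, and let $\Omega$ be any compact set of admissible pairs. There is a sequence $\varepsilon_\nu\to0$ with the following property. Let $\Phi$ be a satisfiable formula with $\nu$ variables, and let $(T,w)\in\Omega$. With probability at least $1-\varepsilon_\nu$ over the construction of $X$, for every extension $C$ of $T$, the assignment of every optimal extreme point of problem (PD) satisfies $\Phi$.*

*Proof.* By Theorem 2.1, the pair is $\kappa_\nu$-regular with probability tending to 1 uniformly on $\Omega$. When it is, and $\nu$ is large, Theorem 3.1(b) puts $\theta$ above the value of every point described in Theorem 3.1(a). ■

COROLLARY 3.1. *Let $k\ge3$. For each $n$, let $(C,w)$ be a random rational pair, where $C=[T\mid C']$ has $n$ columns. Assume that:*

(i) *the pair can be sampled in time polynomial in $n$, up to total variation error $o(1)$;*

(ii) *for each $\varepsilon>0$, some compact set of admissible pairs contains $(T,w)$ with probability at least $1-\varepsilon$ for all large $n$;*

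(iii) *$C$ is an extension of $T$ with probability $1-o(1)$.*

*Suppose that, for some constant $\delta>0$, a randomized polynomial-time algorithm returns an optimal solution of problem (PD) on every polytope with probability at least $\delta$, taken over $(C,w)$ and its own random bits. Then NP = RP.*

*Proof.* Given $\Phi$, add unused variables until $\nu$ exceeds a suitable constant. Construct $X$, sample $(C,w)$ independently, and run the algorithm. If it returns a point of $X$, compute an extreme point of the smallest face containing that point. Accept if its assignment satisfies $\Phi$.

An unsatisfiable formula is never accepted. Suppose that $\Phi$ is satisfiable. If the returned point is optimal, its smallest face is efficient and $\langle d,\cdot\rangle$ is constant on that face, so the extreme point is optimal too. Apply (ii) with $\varepsilon=\delta/4$, and then Theorem 3.2. The acceptance probability is at least $3\delta/4-o(1)\ge\delta/2$. Repetition places satisfiability in RP. ■

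The assumptions hold when $w$ is a fixed rational vector with a negative entry and $C$ has independent standard Gaussian entries, rounded to $n$ binary places. They also hold when $C$ is $[I\mid0]$ plus Gaussian noise of any polynomial-time computable standard deviation $\sigma_n\in[0,1]$, rounded in the same way. With $w=-e_i$, these statements concern finding an efficient point that attains a nadir value. By Markov's inequality, exact algorithms with polynomial expected running time are excluded as well.

Section 4 will need one deterministic instance of the construction.

EXAMPLE 3.1. Let $J=0$ and $a=(3e_2+4e_3)/5$, and let $H$ be the reflection exchanging $e_1$ and $a$. Let $w=-e_3$, and let $T$ have rows

$$e_1+e_2,\quad e_1-e_2,\quad-(3e_1+4e_3)/5,\quad e_4,\ \dots,\ e_k .$$

Then $u=(3e_1+4e_3)/5$, and every $\lambda\in\Lambda$ has $\lambda_3\le0$. Hence $\Gamma=3/5$, attained at $\lambda^*=e_1$, and the pair is $\frac12$-regular with $v=e_2$.

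Take $C=[T\mid0]$, take $\nu$ large and even, and put $\vartheta=3/5+\rho^{15/2}$, a rational number. Theorem 3.1 shows that $\theta>\vartheta$ if $\Phi$ is satisfiable and $\theta<\vartheta$ otherwise.

## 4. Locally Optimal Solutions

The algorithm of [4] repeatedly searches for a solution of the following kind.

DEFINITION 4.1. An efficient extreme point $x$ is *locally optimal* for problem (PD) if no edge of $X$ contained in $X_E$ joins $x$ to an extreme point with a larger value of $\langle d,\cdot\rangle$.

In this section all data are rational, of encoding length $L$. No nondegeneracy is assumed. Let $k=3$. We first make two changes to the data.

For given extreme points $x$ and $x'$, linear programming duality describes the weights for which both are optimal by a linear system of polynomial size. Hence there is a computable $\eta=2^{-\mathrm{poly}(L)}$ such that every efficient edge or extreme point is optimal for some $\mu\ge\eta e$ with $\langle e,\mu\rangle=1$. This $\eta$ plays the part of $1/M$ in [4]. Replace $C$ by $(I+\eta ee^T)C$, and change $w$ so that $d$ stays the same. A new weight $\lambda$ corresponds to the old weight $\lambda+\eta\langle e,\lambda\rangle e$. In particular, $\mu$ corresponds to $\lambda=\mu-\eta e/(1+k\eta)>0$. Therefore:

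(P1) every maximizer for a nonzero weight $\lambda\ge0$ is efficient, and every efficient edge or extreme point is optimal for some $\lambda>0$.

Next add $(\varepsilon,\varepsilon^2,\varepsilon^3)$ to $w$, with $\varepsilon=2^{-\mathrm{poly}(L)}$ sufficiently small. Extreme points have polynomial encoding length, so all strict inequalities between their objective values persist. A local optimum for the new objective is thus one for the old. We also obtain $w\ne0$ and:

(P2) extreme points with different outcomes $Cx$ have different objective values.

If now $w\ge0$, one linear program solves the problem. Otherwise let $\Sigma=\{\lambda\ge0\mid\langle e,\lambda\rangle=1\}$, and let $E$ be the union of those sides $\{\lambda_i=0\}$ of this triangle for which $w_i<0$. Parametrize each side by $[0,1]$.

A *crossing* is a point of a side at which two extreme points have equal weighted values, without having equal values on the whole side. Crossings have polynomial encoding length. So we can compute $L'=\mathrm{poly}(L)$ such that distinct crossings on a side are more than $2^{-L'}$ apart.

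For $\lambda\in E$, let $x(\lambda)$ be an extreme point maximizing $\langle\lambda,Cx\rangle$ and, subject to this, $\langle d,x\rangle$. The *label* of $\lambda$ is $Cx(\lambda)$. It is well defined by (P2).

**Weight Bisection Algorithm**

*Initialization Step.* Let $Q$ consist of the corners of $\Sigma$ that lie in $E$, and compute their labels.

*Iteration $j$, $j=1,\dots,L'$.*

*Step $j$.1.* Let $y$ be the label in $Q$ with the largest value of $\langle w,y\rangle$. A *gap* is a segment between neighboring points of $Q$ on a side in $E$. Call it *active* if exactly one of its ends has label $y$.

*Step $j$.2.* Add the midpoint of each active gap to $Q$, and compute its label.

*Final Step.* Return $x(\lambda)$ for a point $\lambda\in Q$ with the best label.

THEOREM 4.1. *For $k=3$, a locally optimal solution of problem (PD) can be found in polynomial time.*

*Proof.* On each side, the points with a given label form an interval. So there are at most six active gaps at any time, and the algorithm solves $O(L')$ linear programs of polynomial size.

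After iteration $j$, every gap that is active for the current best label has length $2^{-j}$. Indeed, if the best label is unchanged, each active gap is half of a previous one. If it has changed, it occurs only at new midpoints, and the same conclusion holds.

Let $y$ be the final best label. The returned point has outcome $y$ and is efficient by (P1). Take a maximal run of consecutive points of $Q$ along $E$ that have label $y$. Each gap lies in one side, so $y$ is optimal on the whole arc spanned by the run.

Suppose an active gap $[\lambda',\lambda'']$ adjoins the run, with label $y$ at $\lambda'$ and label $y'$ at $\lambda''$. Call $y'$ a *bounding label*. By (P2), $\langle w,y'\rangle<\langle w,y\rangle$. The rule for ties then implies $\langle\lambda'',y'\rangle>\langle\lambda'',y\rangle$. Hence $y$ and $y'$ have a crossing $\lambda^\circ\in[\lambda',\lambda'')$, and $y'$ is strictly better than $y$ on $(\lambda^\circ,\lambda'']$. Moreover, $y$ is optimal on $[\lambda',\lambda^\circ]$, since otherwise the gap would contain a second crossing.

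Extend the arc of the run to $\lambda^\circ$ in each adjoining active gap, and call the result $E_0$. Then $y$ is optimal for every weight in $E_0$. Put

$$D=\{\lambda\in\Sigma\mid\langle\lambda,y'-y\rangle\le0\text{ for each bounding label }y'\}.$$

For $\lambda\in\Sigma$ define

$$s(\lambda)=\min_{w_i<0}\lambda_i/|w_i|,\qquad\bar\lambda=\lambda+s(\lambda)w .$$

Since $\langle w,y'-y\rangle<0$ for each bounding label, every $\lambda\in D$ has $\bar\lambda$ equal to zero or to a positive multiple of a point of $D\cap E$.

We claim that $D\cap E=E_0$. If there is no bounding label, both sets equal $E$. Otherwise $\bar\lambda\ne0$ on $D$, because $\lambda=-s(\lambda)w$ would give $\langle\lambda,y'-y\rangle>0$. The map $\lambda\mapsto\bar\lambda/\langle e,\bar\lambda\rangle$ is then a continuous retraction of the convex set $D$ onto $D\cap E$. Thus $D\cap E$ is connected. It contains $E_0$, and it misses the segments $(\lambda^\circ,\lambda'']$ that separate $E_0$ from the rest of $E$. This proves the claim.

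Finally, let an efficient edge join the returned point to a point with outcome $\tilde y$. By (P1), both ends are optimal for some $\lambda\in\Sigma$ with $\lambda>0$. Then $\lambda\in D$ and $s(\lambda)>0$. By the claim, $y$ is optimal for $\bar\lambda$, so

$$0\ge\langle\bar\lambda,\tilde y-y\rangle=s(\lambda)\langle w,\tilde y-y\rangle .$$

The edge does not improve the objective. ■

The same map $\lambda\mapsto\bar\lambda$ shows why the case $k=2$, treated in [5], is easy globally. Arrange (P1), suppose $w$ has a negative entry, and let an optimal extreme point $x^*$ maximize the weight $\lambda>0$. If $\bar\lambda=0$, then $x^*$ minimizes $\langle d,\cdot\rangle$ over $X$, and every efficient point is optimal. Otherwise a maximizer for $\bar\lambda$ is efficient, so it beats $x^*$ neither for $\lambda$ nor for $d$. Hence $x^*$ also maximizes for $\bar\lambda$, which is a multiple of $e_1$ or $e_2$. In both cases $x(e_1)$ or $x(e_2)$ is optimal.

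Theorem 4.1 does not extend to four criteria unless P = NP.

THEOREM 4.2. *For each fixed $k\ge4$, finding a locally optimal solution of problem (PD) is NP-hard, and deciding whether a given extreme point is locally optimal is coNP-hard. Both statements hold with $w=-e_3$.*

*Proof.* Take $X$, the criteria $c_i$ and the number $\vartheta$ from Example 3.1, with $k-1$ criteria. Form the pyramid

$$P=\{(x,\sigma)\mid x\in\sigma X,\ 0\le\sigma\le1\},$$

whose apex is the origin. Give it the $k$ criteria

$$f_3=\langle c_3,x\rangle+\vartheta\sigma,\qquad f_i=\langle c_i,x\rangle-3\sigma\quad(i<k,\ i\ne3),\qquad f_k=\sigma,$$

and the objective $-f_3$. Since $\|\omega\|\le2$ and $\|c_i\|\le\sqrt2$, the criteria other than $f_3$ and $f_k$ are negative on the base $\sigma=1$.

On the base, the first $k-1$ criteria differ from those of $X$ by constants. Thus efficient points of $P$ in the base come from efficient points of $X$. Conversely, an efficient edge of $X$ gives an efficient edge of $P$ when $f_k$ receives a large weight. We also use the following observation.

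(∗) If an extreme point $x$ of $X$ is optimal for $\mu>0$ and $\sum_{i<k}\mu_if_i(x,1)<0$, then the edge from the apex to $(x,1)$ is efficient.

To see this, give $f_k$ the positive weight that makes the weighted sum zero at $(x,1)$. The sum is then zero on the edge and nonpositive on $P$.

Suppose $\Phi$ is satisfiable. Since $\theta>\vartheta$, some efficient extreme point $x$ of $X$ has $f_3(x,1)<0$. By (∗), the apex has an improving efficient edge and is not locally optimal.

Suppose $\Phi$ is unsatisfiable, and assume that a base vertex $(x,1)$ is locally optimal. Then $x$ is optimal in $X$ for some $\mu>0$, and $f_3(x,1)>0$ because $\theta<\vartheta$. Decrease $\mu_3$ to the least value $s\ge0$ at which $x$ remains optimal.

If $s>0$, some adjacent extreme point ties with $x$ at $s$ and is better for smaller values. It has a smaller third criterion and is joined to $x$ by an efficient edge. This contradicts local optimality.

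If $s=0$, then (∗) applies for small $\mu_3>0$. The edge to the apex is efficient and lowers $f_3$, which is again a contradiction.

A local optimum always exists, so the apex is the only one when $\Phi$ is unsatisfiable. Hence any locally optimal solution decides satisfiability, and so does a local optimality test at the apex. ■

## 5. Concluding Remarks

Unless P = NP, polynomial-time global optimization in the linear dependence case stops at two criteria, and polynomial-time local optimization stops at three. The global difficulty does not come from specially chosen criteria. Apart from the linear programming case $w\ge0$, a single random construction of $X$ succeeds with high probability for every nonsingular leading block and every $w$.

The results have three limits. First, the gap in Theorem 3.1 is exponentially small, so it says nothing against approximate solutions of modest accuracy. Second, the polytopes are exponentially thin in all but $k$ coordinates and their constraints are exact, so models with noise in the constraints are not covered. Third, Theorem 4.2 uses a degenerate apex and a precisely chosen threshold. It does not settle the complexity of finding a local optimum with four or more criteria when the polytope is nondegenerate or the criteria are random.

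## References

1. Ahmadi, A. A. and Zhang, J. (2022), On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope, *Mathematical Programming* **195**, 783–792.
2. Balas, E. (1998), Disjunctive Programming: Properties of the Convex Hull of Feasible Points, *Discrete Applied Mathematics* **89**, 3–44.
3. Beach, B., Hildebrand, R., and Huchette, J. (2022), Compact Mixed-Integer Programming Formulations in Quadratic Optimization, *J. of Global Optimization* **84**, 869–912.
4. Benson, H. P. (1993), A Bisection-Extreme Point Search Algorithm for Optimizing over the Efficient Set in the Linear Dependence Case, *J. of Global Optimization* **3**, 95–111.
5. Benson, H. P. and Lee, D. (1996), Outcome-Based Algorithm for Optimizing over the Efficient Set of a Bicriteria Linear Programming Problem, *J. of Optimization Theory and Applications* **88**, 77–105.
6. Ben-Tal, A. and Nemirovski, A. (2001), On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research* **26**, 193–205.
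7. Boodaghians, S., Brakensiek, J., Hopkins, S. B., and Rubinstein, A. (2020), Smoothed Complexity of 2-Player Nash Equilibria, in *Proceedings of the 61st IEEE Symposium on Foundations of Computer Science*.
8. Brunsch, T. and Röglin, H. (2015), Improved Smoothed Analysis of Multiobjective Optimization, *J. of the ACM* **62**, Article 4.
9. Ehrgott, M. and Tenfelde-Podehl, D. (2003), Computation of Ideal and Nadir Values and Implications for Their Use in MCDM Methods, *European J. of Operational Research* **151**, 119–139.
10. Isermann, H. and Steuer, R. E. (1987), Computational Experience Concerning Payoff Tables and Minimum Criterion Values over the Efficient Set, *European J. of Operational Research* **33**, 91–97.
11. Kelner, J. A. and Nikolova, E. (2007), On the Hardness and Smoothed Complexity of Quasi-Concave Minimization, in *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*.
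12. Kuno, T. (2010), Linear Optimization over Efficient Sets, *RIMS Kôkyûroku* **1676**, Kyoto University.
13. Matsui, T. (1996), NP-Hardness of Linear Multiplicative Programming and Related Problems, *J. of Global Optimization* **9**, 113–119.
14. Moitra, A. and O'Donnell, R. (2012), Pareto Optimal Solutions for Smoothed Analysts, *SIAM J. on Computing* **41**, 1266–1284.
15. Philip, J. (1972), Algorithms for the Vector Maximization Problem, *Mathematical Programming* **2**, 207–229.
16. Röglin, H. and Teng, S.-H. (2009), Smoothed Analysis of Multiobjective Optimization, in *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*.
17. Spielman, D. A. and Teng, S.-H. (2004), Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *J. of the ACM* **51**, 385–463.
18. Steuer, R. E. (1986), *Multiple Criteria Optimization: Theory, Computation, and Application*, Wiley, New York.
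19. Sugishita, N. and Carvalho, M. (2025), Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
20. Vicente, L., Savard, G., and Júdice, J. (1994), Descent Approaches for Quadratic Bilevel Programming, *J. of Optimization Theory and Applications* **81**, 379–399.
21. Yarotsky, D. (2017), Error Bounds for Approximations with Deep ReLU Networks, *Neural Networks* **94**, 103–114.
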